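\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf On the excitation threshold of adaptive feedback optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback optimizer can maintain its sensitivity model by refitting it to the data that it generates. These data are collected in closed loop, so unmeasured disturbances bias the model, and the biased model shapes the next data. We determine how much excitation this process needs when least squares is combined with approximate gradient descent. The answer is a sharp threshold: the standard deviation of the probing signal should exceed half the strength of the disturbance. Above the threshold, the unmodified algorithm tracks the optimum almost surely, for every invertible linear plant, every smooth strongly convex cost and every initial model. Below it, this guarantee fails. In any dimension above one, a rotating disturbance can lead even an exact initial model into a stable trap, where the estimated sensitivity is nearly singular and tracking is lost, although the data remain exciting. The threshold is the same for regression on levels and on increments. For increments, it separates finite from infinite worst-case mean-square tracking error.
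\end{abstract}

\section{Introduction}
\subsection{Adaptive feedback optimization}
Feedback optimization steers a plant towards its best steady state by running an optimization algorithm on measured outputs \cite{hauswirth}. The disturbances need not be known, but gradient-based methods do need the steady-state input-output sensitivity, which is often estimated from operating data.

L{\o}vland, Imsland and Grimstad \cite{lovland} pointed out a danger in this practice. If the data were recorded under feedback, the disturbance affects both input and output, and the least-squares model can be biased enough to make the optimizer diverge. Their analysis concerns a model which is fitted once. They closed by asking what excitation is needed if the model is updated continually while it is in use.

In that setting the controller which causes the bias is itself built from the biased model. There is no fixed data generating system, and neither stability nor timescale separation can be assumed, since both depend on what has been learned. One might hope that persistent excitation of any amplitude resolves the difficulty. We show that it does not, and we find the amplitude which does.

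\subsection{Related work}
Picallo et al.\ \cite{picallo} combined feedback optimization with random probing and recursive estimation from input and output increments. Their tracking guarantee holds for any positive probing variance, under a model in which the disturbance increments are independent measurement noise. This excludes the confounding studied in \cite{lovland}. Dom\'inguez-Garc\'ia et al.\ \cite{dominguez} prove convergence of a related method under the assumption that the estimates are unbiased, and Gude et al.\ \cite{gude} design small perturbations which enforce a rank condition. Poor models can also be compensated by model-free corrections \cite{he}, and closed-loop bias can be avoided by indirect or instrumental variable identification \cite{forssell}. Our subject is the direct least-squares approach.

It is a classical insight of robust adaptive control that excitation should dominate the disturbance. The closest result of this kind is due to Narendra and Annaswamy \cite{narendra}, who treat model reference control. Sinusoidal disturbances and bursting are known causes of failure \cite{rohrs,tsakalis}, and bounded disturbances can destabilize the least-squares self-tuning regulator in the absence of probing \cite{xu}. Certainty-equivalent linear quadratic control has guarantees at sufficiently high signal-to-noise ratios \cite{dorfler,rantzer}. To our knowledge, matching sufficient and necessary excitation levels have not been available for adaptive feedback optimization.

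Our proofs use a determinant identity familiar from Lai and Wei \cite{lai}, a self-normalized martingale bound \cite{abbasi}, and the ODE method of Ljung \cite{ljung}. The trap which we construct is a self-confirming equilibrium in the sense used in economics \cite{sargent}.

\subsection{Contributions}
Let $\sigma$ be the standard deviation of the probing signal, and let $\delta$ bound the root-mean-square size of the disturbance which enters the regression, in input units and in every direction. We answer the question of \cite{lovland} by showing that the threshold is $\sigma=\delta/2$.

For $\sigma>\delta/2$, Theorem \ref{thm:track} gives a global, almost sure tracking bound. It needs no statistical model of the disturbance, no projection of the estimate and no knowledge of the control direction. For $\sigma<\delta/2$, Theorem \ref{thm:trap} shows that a perfectly conditioned quadratic problem can be made to fail permanently, for all small step sizes and from every initial model. The disturbance responsible is deterministic, and after a finite transient it is an arbitrarily slow sinusoid. Thus, the threshold cannot be lowered by a good initialization or by cautious tuning.

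\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes constants which do not depend on time and may change between occurrences.

\section{Feedback optimization with a learned model}
\subsection{Linear unconstrained setup}
As in \cite{lovland}, the plant is observed at steady state, and is square and linear:
\begin{equation}
 y_t=\Pi u_t+w_t,\qquad t=0,1,\dots,
\end{equation}
where $\Pi\in\mathbb R^{n\times n}$ is unknown and invertible. The cost is $\phi(y_t-r_t)$, where $r_t$ is a reference. We assume that $f(z):=\phi(\Pi z)$ is $m$-strongly convex with $\beta$-Lipschitz gradient, and that $\min f=f(0)=0$. Then
\begin{equation}
 2mf\le|\nabla f|^2\le2\beta f, \label{eq:pl}
\end{equation}
and in particular $\sqrt f$ is Lipschitz. The Online Approximate Gradient (OAG) method \cite{colombino} moves the input along $-\hat\Pi^\top\nabla\phi$, where $\hat\Pi$ is a model of $\Pi$. In terms of the relative model $L=\Pi^{-1}\hat\Pi$, the alignment condition of \cite{lovland} reads $L+L^\top\succ0$.

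\subsection{Estimator, probing and disturbances}
We treat two regressions together. Fix $\iota\in\{0,1\}$ and write $Du_t=u_t-\iota u_{t-1}$, and likewise for other signals. \emph{Adaptive OAG} is the recursion
\begin{align}
 u_{t+1}&=u_t+v_t+e_{t+1}-(1-\iota)e_t, & v_t&=-\tau\hat\Pi_t^\top\nabla\phi(y_t-r_t),\label{eq:oag}\\
 \hat\Pi_t&=\Big(\hat\Pi_0R_0+\sum_{j=1}^tDy_j(Du_j)^\top\Big)R_t^{-1}, & R_t&=R_0+\sum_{j=1}^tDu_j(Du_j)^\top.\label{eq:ls}
\end{align}
Here $\tau>0$ is the step size and $e_0=0$. The probing vectors $e_1,e_2,\dots$ are i.i.d.\ and bounded, with mean zero and covariance $\sigma^2I\succ0$. We denote their filtration by $\mathcal F_t$.

For $\iota=0$, this is the regression on levels from \cite{lovland}, with the probing signal added to a nominal input. For $\iota=1$, it is the incremental scheme of \cite{picallo} without constraints and with equal weight on all samples. The triple $(u_0,\hat\Pi_0,R_0)$, where $R_0\succ0$, is called the \emph{history}. It is arbitrary, so it can represent a historical dataset of any length and with any bias.

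The sequences $w$ and $r$ are deterministic, with $Dw_t,Dr_t=O(\log t)$. Stationary Gaussian sequences independent of the probing are covered by conditioning. We say that $w$ has \emph{strength at most} $\delta$ if
\begin{equation}
 \limsup_{T\to\infty}\Big\|\frac1T\sum_{t=1}^Td_td_t^\top\Big\|\le\delta^2,\qquad d_t:=\Pi^{-1}Dw_t. \label{eq:strength}
\end{equation}
Throughout, we use the abbreviations
\[
 L_t=\Pi^{-1}\hat\Pi_t,\qquad x_t=Du_t=\xi_t+e_t,\qquad \zeta_t=\Pi^{-1}Dy_t=x_t+d_t .
\]
The part $\xi_t$ of the regressor $x_t$ is due to feedback and is $\mathcal F_{t-1}$-measurable.

Performance is measured before the current probing vector is added. Let
\[
 u_t^\star=\argmin_u\E\,\phi(\Pi(u+e_1)+w_t-r_t),\qquad \chi_t=u_t-e_t-u_t^\star,\qquad \mathcal E_T=\frac1T\sum_{t=1}^T|\chi_t|^2 .
\]
We have $u_t^\star=\Pi^{-1}(r_t-w_t)+z^\star$ for a constant $z^\star$, which is zero if $\phi$ is quadratic. The speed $\nu$ of the optimum is defined by $\nu^2=\limsup_TT^{-1}\sum_{t\le T}|u_{t+1}^\star-u_t^\star|^2$.

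\subsection{Adaptation without probing}
An optimizer which responds to a disturbance varies its input, so it might seem to provide its own excitation. The following identity for the continuous-time method shows that such excitation erases the model. It makes no use of the plant equation.

\begin{proposition}[Model collapse]\label{prop:collapse}
Let $\phi(y)=\frac12|y|^2$, $\varepsilon>0$ and $R(0)\succ0$, and connect
\[
 \dot u=-\varepsilon\hat\Pi^\top y,\qquad \hat\Pi=ZR^{-1},\qquad \dot Z=yu^\top,\qquad \dot R=uu^\top
\]
to any plant, possibly nonlinear and dynamic. Along every solution,
\[
 \varepsilon^{-1}|u|^2+\tr(\hat\Pi R\hat\Pi^\top)+\int_0^t|\hat\Pi u|^2
\]
is constant. In particular, $\lambda_{\min}(R)\to\infty$ implies $\hat\Pi\to0$.
\end{proposition}
\begin{proof}
The first term has derivative $-2y^\top\hat\Pi u$. The second equals $\tr(ZR^{-1}Z^\top)$ and has derivative $2y^\top\hat\Pi u-|\hat\Pi u|^2$. The sum is therefore constant, and $\lambda_{\min}(R)\|\hat\Pi\|^2$ is bounded.
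\end{proof}

This leaves a quantitative problem: \emph{How strong must the probing be to outweigh the data created by the optimizer itself?}

\section{Identification from self-generated data}
\subsection{Model error}
Since the feedback law changes with the model, we seek a bound on the bias which is valid for arbitrary feedback.

\begin{theorem}[Model error]\label{thm:bias}
Let $w$ have strength at most $\delta$. Let the input be generated by any controller for which $\xi_t=Du_t-e_t$ is $\mathcal F_{t-1}$-measurable and $\log(1+|\xi_t|)=o(t)$ a.s. Then the estimator \eqref{eq:ls} satisfies
\begin{equation}
 \liminf_{T\to\infty}\frac{\lambda_{\min}(R_T)}T\ge\sigma^2,\qquad
 \limsup_{T\to\infty}\|L_T-I\|\le\frac{\delta}{2\sigma}\qquad\text{a.s.}
\end{equation}
\end{theorem}
\begin{proof}
Put $X_T=T^{-1}\sum_{t\le T}\xi_t\xi_t^\top$ and $W_T=X_T+\sigma^2I$. By \cite[Theorem 1]{abbasi}, applied to each coordinate of $e_t$, the inequality
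\[
 \Big\|(I+TX_T)^{-1/2}\sum_{t\le T}\xi_te_t^\top\Big\|^2\le C\big(\log\det(I+TX_T)+\log(n/\eta)\big)
\]
holds for all $T$ with probability at least $1-\eta$, for any $\eta\in(0,1)$. The right side is $o(T)$ by the growth assumption. Since $I+TX_T\preceq TW_T$ for large $T$, we get $W_T^{-1/2}T^{-1}\sum\xi_te_t^\top\to0$ a.s. Moreover, $T^{-1}\sum e_te_t^\top\to\sigma^2I$ and $\|W_T^{-1/2}\|\le1/\sigma$. Hence
\[
 R_T/T=W_T^{1/2}(I+o(1))W_T^{1/2},
\]
which proves the first claim.

By the Cauchy--Schwarz inequality, $T^{-1}\sum d_t\xi_t^\top=B_TX_T^{1/2}$ for matrices with $\limsup\|B_T\|\le\delta$. Also, $T^{-1}\sum d_te_t^\top\to0$ a.s., because \eqref{eq:strength} implies $\sum|d_t|^2/t^2<\infty$. Insert these facts in
\begin{equation}
 L_T-I=\Big((L_0-I)R_0+\sum_{t\le T}d_tx_t^\top\Big)R_T^{-1}. \label{eq:error}
\end{equation}
Since $\|X_T^{1/2}W_T^{-1/2}\|\le1$, the result is $L_T-I=B_TX_T^{1/2}W_T^{-1}+o(1)$. The eigenvalues of $X_T^{1/2}W_T^{-1}$ have the form $a/(a^2+\sigma^2)$, which is at most $1/(2\sigma)$.
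\end{proof}

The last step is the usual estimate from Tikhonov regularization, with the probing variance as the regularization parameter.

\subsection{Growth of the data}
The growth assumption in Theorem \ref{thm:bias} requires proof for adaptive OAG, since a fixed misaligned model can give exponential divergence. We show that adaptation excludes this, whatever the size of $\sigma$.

\begin{proposition}[Polynomial growth]\label{prop:growth}
Let $\tau\le1/\beta$ and let $w$ have finite strength. For every history and every realization of the probing, the regressors of adaptive OAG grow at most polynomially.
\end{proposition}
\begin{proof}
Fix a large $T$ and consider $1\le t\le T$. Let
\[
 z_t=\Pi^{-1}(y_t-r_t),\quad g_t=\nabla f(z_t),\quad H_t=\sqrt{f(z_t)},\quad
 \Delta_t=\frac{\det R_{t+1}}{\det R_t}=1+x_{t+1}^\top R_t^{-1}x_{t+1}.
\]
Then $v_t=-\tau L_t^\top g_t$ and $z_{t+1}=z_t+v_t+O(\log T)$. The matrix $R_t^{-1/2}[R_0^{1/2},x_1,\dots,x_t]$ has orthonormal rows, so \eqref{eq:error} gives
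\[
 \|(L_t-I)R_t^{1/2}\|\le\big\|[(L_0-I)R_0^{1/2},d_1,\dots,d_t]\big\|\le C\sqrt T .
\]
In particular, $|v_t|\le C\sqrt TH_t$. Up to bounded terms, $v_t$ equals $x_{t+1}-(1-\iota)x_t$. Since $x_t^\top R_t^{-1}x_t\le1$, it follows that $|(L_t-I)v_t|\le C\sqrt{T\Delta_t}$. The identity $g_t^\top v_t=-|v_t|^2/\tau-g_t^\top(L_t-I)v_t$ and the bound $\tau\beta\le1$ imply
\[
 f(z_t+v_t)\le f(z_t)+|g_t|\,|(L_t-I)v_t| .
\]
Finally, $x_{t+1}$ equals $v_t$ (if $\iota=1$) or $z_{t+1}$ (if $\iota=0$) up to $O(\log T)$. Using \eqref{eq:pl}, we obtain for large $T$ that
\begin{equation}
 H_{t+1}\le H_t+T\sqrt{\Delta_t},\qquad \max(H_{t+1},|x_{t+1}|)\le T\max(H_t,1). \label{eq:growth}
\end{equation}

Let $p=2n+6$, and suppose that $H_t$ first exceeds $T^{2p}$ at a time $t_2\le T$. Let $t_1\ge1$ be the last earlier time with $H_{t_1}\le T^p$. Call a step $t_1<t<t_2$ \emph{large} if $H_{t+1}>(1+1/T)H_t$. The other steps together multiply $H$ by less than $3$, each large step multiplies it by at most $T$, and $H_{t_1+1}\le T^{p+1}$. There are therefore at least $p-2$ large steps.

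At each large step, the first inequality in \eqref{eq:growth} forces $\Delta_t>T^{2p-4}$. The second gives $\|R_{t_2}\|\le T^{4p+4}$. Thus
\[
 T^{2(p-2)^2}\det R_0\le\det R_{t_2}\le T^{4n(p+1)} .
\]
This is false for large $T$, since $(p-2)^2>2n(p+1)$. Hence $H_T\le T^{2p}$ and $|x_{T+1}|\le T^{2p+1}$.
\end{proof}

\section{Stability conditions}
\subsection{Above the threshold}
\begin{theorem}[Adaptive OAG tracking]\label{thm:track}
Let $\tau\le1/\beta$, let $w$ have strength at most $\delta$, and suppose that
\begin{equation}
 \sigma>\delta/2. \tag{E}\label{eq:E}
\end{equation}
Then, for every history, almost surely, the model is aligned from some time on and
\begin{equation}
 \limsup_{T\to\infty}\mathcal E_T\le\frac{4\beta}m\left(\frac{2\nu^2}{c^2}+\frac{(\iota+2\tau\beta)^2n\sigma^2}{c}\right),
 \qquad c=\tau m\Big(1-\frac{\delta^2}{4\sigma^2}\Big). \label{eq:track}
\end{equation}
\end{theorem}
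\begin{proof}
Fix $\gamma\in(\delta/2\sigma,1)$ and put $c_\gamma=\tau m(1-\gamma^2)<1$. By Proposition \ref{prop:growth} and Theorem \ref{thm:bias}, eventually $\|L_t-I\|\le\gamma$, which implies alignment. For any $L$ with $\|L-I\|\le\gamma$ and $g=\nabla f(z)$, smoothness and \eqref{eq:pl} give
\begin{equation}
 f(z-\tau L^\top g)\le f(z)-\frac\tau2\big(|g|^2-|g-L^\top g|^2\big)\le(1-c_\gamma)f(z). \label{eq:descent}
\end{equation}
In the notation of the previous proof, eventually $H_{t+1}\le\sqrt{1-c_\gamma}\,H_t+O(\log t)$. So $z_t$ and $x_t$ are $O(\log t)$, and
\[
 L_t-L_{t-1}=(\zeta_t-L_{t-1}x_t)x_t^\top R_t^{-1}=O(t^{-1}\log^2t).
\]

Define $F(\chi)=\E f(\chi+z^\star+e_1)-\E f(z^\star+e_1)$. This function satisfies the assumptions made on $f$, and hence \eqref{eq:pl} and \eqref{eq:descent}. Since $z_t=\chi_t+z^\star+e_t$, we can write $\chi_{t+1}=\chi_t^++\mu_t+b_t$, where
\begin{align*}
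 \chi_t^+&=\chi_t-\tau L_{t-1}^\top\nabla F(\chi_t),\\
 \mu_t&=\iota e_t-\tau L_{t-1}^\top\big(\nabla f(z_t)-\nabla F(\chi_t)\big),\\
 b_t&=u_t^\star-u_{t+1}^\star-\tau(L_t-L_{t-1})^\top\nabla f(z_t)=u_t^\star-u_{t+1}^\star+o(1).
\end{align*}
The vector $\chi_t^+$ is $\mathcal F_{t-1}$-measurable, and $\mu_t$ is a martingale difference. Eventually $\E[|\mu_t|^2\mid\mathcal F_{t-1}]\le S:=(\iota+2\tau\beta)^2n\sigma^2$. Smoothness, \eqref{eq:descent} and Young's inequality then yield
\[
 F(\chi_{t+1})\le\Big(1-\frac{c_\gamma}2\Big)F(\chi_t)+\frac{2\beta}{c_\gamma}|b_t|^2+\beta S+M_t,
\]
where $M_t=\nabla F(\chi_t^+)^\top\mu_t+\beta(|\mu_t|^2-\E[|\mu_t|^2\mid\mathcal F_{t-1}])$.

The averages of a martingale difference sequence tend to zero a.s.\ on the event $\sum t^{-2}\E[M_t^2\mid\mathcal F_{t-1}]<\infty$ \cite[Theorem 2.18]{hall}. Here the conditional variances are $O(\log^2t)$ a.s. Averaging the last inequality, using $F(\chi)\ge\frac m2|\chi|^2$ and letting $\gamma\downarrow\delta/2\sigma$ proves \eqref{eq:track}.
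\end{proof}

With the exact model held fixed, the same argument gives \eqref{eq:track} with $c=\tau m$. Learning in closed loop thus costs only a constant factor in the bound.

Condition \eqref{eq:E} can be expressed through the signal-to-noise ratio $\Lambda=\Sigma_r(\Sigma_r+\Sigma_w)^{-1}$ of \cite{lovland}. Let the probing take the role of the signal, so that $\Sigma_r=\sigma^2\Pi\Pi^\top$, and let $\Sigma_w$ be the second moment of $Dw$. Then \eqref{eq:E} says that $\Sigma_w\prec4\Sigma_r$, or that \emph{every eigenvalue of $\Lambda$ exceeds $1/5$}.

\subsection{Below the threshold}
Theorem \ref{thm:bias} allows the feedback to be as unfavorable as possible, so \eqref{eq:E} could well be conservative for OAG. The next result shows that it is not.

\begin{theorem}[Adaptive OAG failure]\label{thm:trap}
Let $n\ge2$, $r=0$ and $\phi(y)=\frac12|\Pi^{-1}y|^2$, and suppose that
\begin{equation}
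 \sigma<\delta/2. \tag{E$'$}
\end{equation}
There is a $\tau_0>0$, depending only on $\delta/\sigma$, such that the following holds for every $\tau\le\tau_0$ and all sufficiently small $\omega^\star>0$ (depending on $\tau$). For every history and every $\eta>0$, there is a deterministic disturbance of strength at most $\delta$, under which $u_t^\star$ eventually moves on a circle with angular frequency $\omega^\star$, such that with probability at least $1-\eta$:
\begin{enumerate}
 \item[(i)] $L_t$ converges to a matrix with two singular values below $\omega^\star/\tau$;
 \item[(ii)] $\liminf_{T\to\infty}\mathcal E_T\ge2\sigma^2(\omega^\star)^{-2\iota}$.
\end{enumerate}
The disturbance can be prescribed arbitrarily on any finite initial interval.
\end{theorem}
\begin{proof}
After a change of output coordinates and of scale, we may assume that $\Pi=I$ and $\sigma=1$, so that $\delta>2$. Fix $k>1$ with $(1+k)^2/k<\delta^2$, and take $\tau$ so small that $\tau k^2<1$ and
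\begin{equation}
 \frac{(1+k)^2}{k(1-3\tau/4)\sqrt{1-\tau^2k^2/4}}\le\delta^2. \label{eq:budget}
\end{equation}
Identify the plane of the first two coordinates with $\mathbb C$. A \emph{mode} is a pair $(P,\omega)\in[0,\delta^2]\times(0,\pi)$, and stands for the disturbance $d_t=\sqrt{2P}\ee^{i\omega t}$ in this plane. Over any $j$ consecutive steps of one mode,
\begin{equation}
 \Big\|\sum d_td_t^\top\Big\|=P\Big(j+\Big|\sum\ee^{2i\omega t}\Big|\Big)\le\delta^2\Big(j+\frac1{\sin\omega}\Big). \label{eq:mode}
\end{equation}
A finite sequence of modes therefore has strength at most $\delta$.

\emph{Step 1: Averaged dynamics.} The output obeys
\begin{equation}
 y_{t+1}=(I-\tau L_t^\top)y_t+e_{t+1}+d_{t+1}-(1-\iota)(e_t+d_t). \label{eq:fast}
\end{equation}
If the model is frozen at $L$, then for both values of $\iota$ the regression data satisfy
\begin{equation}
 \xi_{t+1}=\xi_t-\tau L^\top\zeta_t,\qquad x_t=\xi_t+e_t,\qquad\zeta_t=x_t+d_t. \label{eq:frozen}
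\end{equation}
For $\|I-\tau L^\top\|<1$ and a given mode, let $\bar G(L)$ be the long-run mean of $G_t=(\zeta_tx_t^\top,x_tx_t^\top)$ in \eqref{eq:frozen}. The estimator state $\theta_t=(L_tR_t,R_t)/t$ satisfies $t\theta_t=(t-1)\theta_{t-1}+G_t$. The associated ODE, in logarithmic time, is
\begin{equation}
 \theta'=\bar G(L)-\theta,\qquad\theta=(L\rho,\rho)\in\mathcal O:=\{\rho\succ0,\ \|I-\tau L^\top\|<1\}. \label{eq:ode}
\end{equation}
Let $s_0=(1-\tau/2)^{-1}$. Appendix \ref{app:mean} shows that the states with $L=\diag(a\ee^{-i\psi},I_{n-2})$ and $\rho=\diag(\rho_1I_2,s_0I_{n-2})$ form an invariant set, on which $\rho_1'=s+X-\rho_1$ and
\begin{equation}
\begin{aligned}
 \rho_1a'/a&=U_1:=s(A-1)-X(1-\tau K^2/2),\\
 \rho_1a\psi'&=U_2:=KX\cos(\omega/2)-s\sin\psi.
\end{aligned}\label{eq:polar}
\end{equation}
Here
\begin{equation}
 A=\frac{\cos\psi}a,\quad s=\frac1{1-\tau/(2A)},\quad K=\frac{2\sin(\omega/2)}{\tau a},\quad
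 X=\frac P{1+K^2+2K\sin(\psi-\omega/2)}. \label{eq:defs}
\end{equation}
Such a state lies in $\mathcal O$ when $A>\tau/2$ and $\rho_1>0$. We start from $\theta^\circ=(s_0I,s_0I)$, which represents the exact model and has $a=1$, $\psi=0$.

\emph{Step 2: Rotating the model.} Fix $\psi^\star\in(0,\pi/2)$. At each state, choose $\omega$ and then $P$ so that
\[
 K=k,\qquad X=\frac{s\sin\psi^\star}{k\cos(\omega/2)} .
\]
After a change of time by the factor $s/\rho_1$, the system \eqref{eq:polar} becomes
\[
 a'=\cos\psi-a\,q(a),\qquad a\psi'=\sin\psi^\star-\sin\psi,\qquad
 q(a)=1+\frac{(1-\tau k^2/2)\sin\psi^\star}{k\sqrt{1-\tau^2k^2a^2/4}} .
\]
On $[0,1]$ the function $q$ is increasing, with values in $[1,2]$. Let $a^\star\in(0,1)$ be the unique solution of $a\,q(a)=\cos\psi^\star$. The rectangle $[a^\star,1]\times[0,\psi^\star]$ is forward invariant. In it, $\psi$ increases to $\psi^\star$, and consequently $a\to a^\star$.

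We must check that the loop stays stable and that $P\le\delta^2$. Since $\sin\psi(1-\sin\psi)\le\frac12\cos^2\psi$,
\[
 \frac{A'}A=q(a)-A-A\,\frac{\sin\psi(\sin\psi^\star-\sin\psi)}{\cos^2\psi}\ge1-\frac32A .
\]
Initially $A=1$, so $A\ge2/3$ and $1\le s\le(1-3\tau/4)^{-1}$ at all times. Now \eqref{eq:budget} gives $P\le(1+k)^2X\le\delta^2$. The variable $\rho_1$ is bounded above and away from zero, so the change of time is legitimate. We conclude that $\theta$ stays in $\mathcal O$ and converges to an equilibrium $\theta^\star\in\mathcal O$ of a limiting mode $(P^\star,\omega^\star)$, where
\begin{equation}
 2\sin(\omega^\star/2)=\tau ka^\star. \label{eq:bandwidth}
\end{equation}
The number $a^\star$ is continuous in $\psi^\star$ and lies between $\frac12\cos\psi^\star$ and $\cos\psi^\star$. Every small $\omega^\star$ is therefore attained, and $\psi^\star\to\pi/2$ as $\omega^\star\to0$.

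\emph{Step 3: Holding the model.} Appendix \ref{app:stable} shows that if $\tau$ is small, and then $\omega^\star$ is small, $\theta^\star$ is exponentially stable for the full system \eqref{eq:ode} in the constant mode $(P^\star,\omega^\star)$. The trajectory of Step 2 enters the open basin of attraction in finite time. By continuous dependence, it still does so if the modes used up to that time are replaced by a sufficiently fine piecewise constant sampling. We obtain a deterministic \emph{schedule} of finitely many modes, ending with $(P^\star,\omega^\star)$ forever, which takes \eqref{eq:ode} from $\theta^\circ$ to $\theta^\star$ within $\mathcal O$.

\emph{Step 4: The stochastic algorithm.} After the prescribed initial interval, set $d_t=0$ until a time $T_0$. For $t>T_0$, use the mode which the schedule assigns to $\log(t/T_0)$.

If $d_t$ remained zero forever, Proposition \ref{prop:growth} and Theorem \ref{thm:bias} would give $L_t\to I$ a.s. By \eqref{eq:fast}, $y_t$ would then approach the stationary response for $L=I$. Hence $\theta_t\to\theta^\circ$ by the ergodic theorem, and eventually $|y_t|\le C_0$ for a deterministic $C_0$. It follows that for each $\epsilon>0$ the event
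\begin{equation}
 |\theta_{T_0}-\theta^\circ|\le\epsilon,\qquad|y_{T_0}|\le C_0 \label{eq:start}
\end{equation}
has probability tending to one as $T_0\to\infty$. Appendix \ref{app:average} deduces that $\theta_t\to\theta^\star$ with probability at least $1-\eta$, for every sufficiently large $T_0$.

\emph{Step 5: The tracking error.} On the event $\theta_t\to\theta^\star$, claim (i) follows from \eqref{eq:bandwidth}. By \eqref{eq:fast}, the error $\chi_t=y_t-e_t$ is the sum of a rotating vector $y_t^0$, a stable linear filter applied to $e$, and a term tending to zero. The cross terms average to zero, so $\liminf\mathcal E_T\ge|y^0|^2$. By Appendix \ref{app:mean}, $|Dy^0|^2=2k^2X\ge2k\sin\psi^\star$, which is at least $2$ for small $\omega^\star$. Since $|Dy^0|\le(\omega^\star)^\iota|y^0|$, this proves (ii).
\end{proof}

For $\iota=0$, the disturbance has $\nu\le\sqrt2\,\delta\omega^\star$. A bound of the form $C(\nu^2/\tau^2+\tau\sigma^2)$, as in \eqref{eq:track}, can then be made arbitrarily small, while the actual error is at least $2\sigma^2$. For $\iota=1$, the right side of \eqref{eq:track} is finite whenever $r=0$, and the contrast is stronger.

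\begin{cor}[Adaptive OAG divergence]
In the setting of Theorem \ref{thm:trap}, let $\iota=1$ and $\tau\le\tau_0$. For every history there is a deterministic disturbance, with bounded increments and strength at most $\delta$, such that $\limsup_T\mathcal E_T=\infty$ almost surely.
\end{cor}
\begin{proof}
Construct $w$ in stages, with frequencies $\omega^\star_j\to0$. At stage $j$, apply Theorem \ref{thm:trap} with $\eta=2^{-j}$, keeping the part already constructed. End the stage at a deterministic time $T_j$ so large that $\mathcal E_{T_j}\ge\sigma^2(\omega_j^\star)^{-2}$ with probability at least $1-2^{1-j}$. The Borel--Cantelli lemma gives divergence. The schedule of each stage does not depend on its starting time, so we can make the preceding period with $d_t=0$ longer than the sum of $1/\sin\omega$ over its modes. Then \eqref{eq:mode} implies \eqref{eq:strength}.
\end{proof}

The second equation in \eqref{eq:polar} explains the threshold. The term $KX\cos(\omega/2)$ is a torque which the disturbance exerts on the model, and $s\sin\psi$ is a restoring torque supplied by the probing. At a right angle and for small $\tau$, they are approximately $PK/(1+K)^2$ and $\sigma^2$. The first is largest at $K=1$, where it equals $P/4$. The model can thus be turned to a right angle when $P>4\sigma^2$, and as it turns, it shrinks.

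The limiting model still satisfies the alignment condition, since $\cos\psi^\star>0$. What has been lost is timescale separation. By \eqref{eq:bandwidth}, the learned loop bandwidth $\tau a^\star$ lies below the disturbance frequency, however low that frequency is.

\begin{example}[A scalar ramp]
For binary probing, the threshold is sharp for $n=1$ as well, if the history is unfavorable. Let $\iota=1$, $\Pi=1$, $r=0$, $\phi(y)=y^2/2$, $e_t=\pm1$ and $w_t=-\delta t$. For $\delta<2$, Theorem \ref{thm:track} applies. Let instead $\delta=2+2\epsilon$ with $\epsilon>0$, and take $u_0=-R_0$ and $\hat\Pi_0=1/R_0$. We claim that for small $\tau$, with probability tending to one as $R_0\to\infty$, we have $|v_t|\le1+\epsilon$ for all $t$. The output then diverges, with $|y_t|\ge\epsilon t$.

As long as the claim holds, each step increases $-y_t$ by an amount in $[\epsilon,2\delta]$ and $R_t$ by at most $\delta^2$. The increase in $R_t$ is at least one whenever $e_{t+1}$ has the sign of $v_t$, counting zero as positive, and these events are independent fair coin tosses. With probability tending to one, $R_t\ge R_0/2+t/4$ for all $t$. Then $\kappa_t=-y_t/R_t$ stays in $[\epsilon/\delta^2,8\delta]$, and $\kappa_{t+1}/\kappa_t=1+O(1/R_0)$. From $v_t=\tau\kappa_t\hat\Pi_tR_t$ we get $v_0=\tau$ and
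\[
 v_{t+1}=v_t+\tau\kappa_tx_{t+1}(x_{t+1}-\delta)+O(1/R_0),\qquad x_{t+1}=v_t\pm1 .
\]
If $1+\epsilon/2\le|v_t|\le1+\epsilon$, the product $x_{t+1}(x_{t+1}-\delta)$ has the sign of $-v_t$ and magnitude at least $\epsilon^2/2$. For small $\tau$ and then large $R_0$, $v_t$ changes by less than $\epsilon/2$ per step and moves inwards in this range. The claim follows by induction.
\end{example}

\section{Concluding remarks}
When feedback optimization learns its model by least squares from its own operation, the amplitude of the excitation decides whether tracking can be guaranteed. A rank condition is not enough: by Theorem \ref{thm:bias}, the smallest eigenvalue of $R_T$ grows linearly even along the failing trajectories. The result also favors regression on increments. There, the probing need only exceed half the change in the disturbance per sample, whereas regression on levels requires half the disturbance itself.

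The threshold is sharp as a guarantee over plants, costs and disturbances. A particular cost or a benign disturbance may require less probing, and we have not settled the case $\sigma=\delta/2$. Estimators with forgetting, input constraints, and tracking for nonlinear plants also remain to be treated. Proposition \ref{prop:collapse} shows that the tendency of the model to collapse is not specific to linear plants.

\begin{thebibliography}{99}
\bibitem{hauswirth} A. Hauswirth, Z. He, S. Bolognani, G. Hug and F. D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annual Reviews in Control}, vol. 57, 100941, 2024.
\bibitem{lovland} K. L. L{\o}vland, L. S. Imsland and B. Grimstad, ``On a closed-loop identification challenge in feedback optimization,'' arXiv:2509.01188, 2025.
\bibitem{picallo} M. Picallo, L. Ortmann, S. Bolognani and F. D\"orfler, ``Adaptive real-time grid operation via online feedback optimization with sensitivity estimation,'' \emph{Electric Power Systems Research}, vol. 212, 108405, 2022.
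\bibitem{dominguez} A. D. Dom\'inguez-Garc\'ia, M. Zholbaryssov, T. Amuda and O. Ajala, ``An online feedback optimization approach to voltage regulation in inverter-based power distribution networks,'' \emph{American Control Conference}, 2023.
\bibitem{gude} T. Gude, M. A. Zagorowska and L. S. Imsland, ``Persistently exciting online feedback optimization controller with minimal perturbations,'' arXiv:2505.19910, 2025.
\bibitem{he} Z. He, S. Bolognani, M. Muehlebach and F. D\"orfler, ``Gray-box nonlinear feedback optimization,'' arXiv:2404.04355, 2024.
\bibitem{forssell} U. Forssell and L. Ljung, ``Closed-loop identification revisited,'' \emph{Automatica}, vol. 35, 1999.
\bibitem{narendra} K. S. Narendra and A. M. Annaswamy, ``Robust adaptive control in the presence of bounded disturbances,'' \emph{IEEE Trans. Automatic Control}, vol. 31, 1986.
\bibitem{rohrs} C. E. Rohrs, L. Valavani, M. Athans and G. Stein, ``Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics,'' \emph{IEEE Trans. Automatic Control}, vol. 30, 1985.
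\bibitem{tsakalis} K. S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance limitations and some remedies,'' \emph{Kybernetika}, vol. 33, 1997.
\bibitem{xu} S. Xu and C. Li, ``On instability of LS-based self-tuning systems with bounded disturbances,'' arXiv:1901.02128, 2019.
\bibitem{dorfler} F. D\"orfler, P. Tesi and C. De Persis, ``On the certainty-equivalence approach to direct data-driven LQR design,'' arXiv:2109.06643, 2021.
\bibitem{rantzer} A. Rantzer, ``Linear quadratic dual control,'' arXiv:2312.06014, 2023.
\bibitem{lai} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol. 10, 1982.
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}, 2011.
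\bibitem{ljung} L. Ljung, ``Analysis of recursive stochastic algorithms,'' \emph{IEEE Trans. Automatic Control}, vol. 22, 1977.
\bibitem{sargent} T. J. Sargent, \emph{The Conquest of American Inflation}. Princeton University Press, 1999.
\bibitem{colombino} M. Colombino, J. W. Simpson-Porco and A. Bernstein, ``Towards robustness guarantees for feedback-based optimization,'' \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{hall} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\appendix
\section{Derivations}

\subsection{Derivation of the averaged dynamics}\label{app:mean}
Put $N=\tau L^\top$. In steady state, the solution $\xi$ of \eqref{eq:frozen} is a sinusoid $\xi^0$ plus a zero-mean process. The covariance $V$ of this process solves $V=(I-N)V(I-N)^\top+NN^\top$, that is,
\begin{equation}
 NV+VN^\top=N(I+V)N^\top. \label{eq:lyap}
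\end{equation}
Let $\zeta^0=\xi^0+d$, and let $\langle\cdot\rangle$ denote a time average. Since $\xi_t$ is independent of $e_t$, the long-run means of $xx^\top$ and $(\zeta-Lx)x^\top$ are
\begin{equation}
 Q(L)=I+V+\langle\xi^0\xi^{0\top}\rangle,\qquad
 h(L)=(I-L)(I+V)+\langle(\zeta^0-L\xi^0)\xi^{0\top}\rangle. \label{eq:h}
\end{equation}
Both are smooth in $L$, and \eqref{eq:ode} is equivalent to
\begin{equation}
 L'=h(L)\rho^{-1},\qquad\rho'=Q(L)-\rho. \label{eq:odeL}
\end{equation}

Let $\mathcal C$ denote complex conjugation. Every real linear map of the plane has the form $\ell+\epsilon\mathcal C$ with $\ell,\epsilon\in\mathbb C$, and its transpose is $\bar\ell+\epsilon\mathcal C$. The outer product of two vectors $p_1,p_2\in\mathbb C$ is
\begin{equation}
 p_1p_2^\top=\tfrac12p_1\bar p_2+\tfrac12p_1p_2\,\mathcal C. \label{eq:outer}
\end{equation}
Take $L=\diag(\ell,I)$ with $\ell=a\ee^{-i\psi}$, and define
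\[
 N_0=\tau\bar\ell,\qquad\lambda=\ee^{i\omega}-1,\qquad b=\lambda/N_0=iK\ee^{i(\omega/2-\psi)} .
\]
We have $|1-N_0|<1$ exactly when $A=\re(1/\ell)>\tau/2$, and \eqref{eq:lyap} gives $I+V=\diag(sI_2,s_0I)$. From $\lambda\xi^0=-N_0\zeta^0$ we get
\[
 \zeta^0=-b\xi^0,\qquad\xi^0=-d/(1+b),\qquad|\xi^0|^2=2X,\qquad|\zeta^0|^2=2K^2X .
\]
The second term in \eqref{eq:outer} averages to zero, so
\[
 Q=\diag\big((s+X)I_2,\,s_0I\big),\qquad h=\diag\big(s-bX-\ell(s+X),\,0\big).
\]
This proves invariance. Finally, $\ee^{i\psi}\ell'=a'-ia\psi'$ and $\sin(\omega/2)=\tau Ka/2$. Separating real and imaginary parts in \eqref{eq:odeL} gives \eqref{eq:polar}.

\subsection{Derivation of the stability of $\theta^\star$}\label{app:stable}
We hold the limiting mode fixed and drop the stars. All limits are taken as $\omega\to0$ along the equilibria of Step 2, with $\tau$ and $k$ fixed. Terms $O(\cdot)$ in these limits have constants depending only on $k$. At the equilibrium, $K=k$ and
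\[
 a\to0,\quad\psi\to\frac\pi2,\quad b\to k,\quad A=q(a)\to1+\frac1k-\frac{\tau k}2\in[1,2],\quad s=1+O(\tau),\quad\frac{kX}s\to1 .
\]
Since $h(L)=0$, the linearization of \eqref{eq:odeL} is block triangular. The block for $\rho$ is $-I$, and the block for $L$ is $E\mapsto\partial h(L)[E]\,Q^{-1}$.

We also have $h(L)=\langle d\,\xi^{0\top}\rangle+(I-L)Q(L)$, and the last $n-2$ rows of the first term vanish. The last $n-2$ rows of $E$ therefore obey $E'=-E$, and by triangularity we may set them to zero. The remaining perturbations split into three types. As the calculations show, each type is mapped into itself, and $Q^{-1}$ acts on it as a positive scalar.

\emph{(a) Perturbations of $\ell$.} These are governed by \eqref{eq:polar}. In the coordinates $(\log a,\psi)$, the Jacobian is
\[
 \frac1{\rho_1}\begin{bmatrix}j_{11}&j_{12}/a\\j_{21}/a&j_{22}/a^2\end{bmatrix},\qquad
 j_{l1}=a\,\partial_aU_l,\quad j_{l2}=a\,\partial_\psi U_l .
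\]
Let $s_A=ds/dA=-\tau s^2/(2A^2)$, whose limit is negative. Using $a\partial_aA=-A$, $a\partial_\psi A=-\sin\psi$ and $a\partial_aK=-K$ in \eqref{eq:defs}, we find that $j_{11}=O(1)$ and, up to terms tending to zero,
\[
 j_{12}=-s-(A-1)s_A,\qquad j_{21}=s\,\frac{k-1}{k+1}+As_A,\qquad j_{22}=s_A .
\]
The trace tends to $-\infty$, and $j_{11}j_{22}-j_{12}j_{21}\to\frac{k-1}{k+1}+O(\tau)$. The block is thus Hurwitz for small $\tau$ and then small $\omega$.

\emph{(b) Perturbations $\ell\to\ell+\epsilon\mathcal C$.} Here $N_0$ becomes $N_0+\tau\epsilon\mathcal C$. To first order, $V$ changes by $V_1\mathcal C$, where \eqref{eq:lyap} gives
\[
 N_0(2-N_0)V_1=2\tau\epsilon\big(sN_0-(s-1)\big).
\]
Both $\xi^0$ and $\zeta^0$ change by a sinusoid $\xi^1$ of frequency $-\omega$, with $(\bar\lambda+N_0)\xi^1=\tau\epsilon\bar b\,\overline{\xi^0}$. By \eqref{eq:h} and \eqref{eq:outer}, the change in $h$ is
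\[
 \Big(-\epsilon(s+X)+(1-\ell)V_1+\tfrac12(1-b-2\ell)\xi^0\xi^1\Big)\mathcal C=(-s-X+\alpha_1+\alpha_2)\,\epsilon\,\mathcal C,
\]
where
\[
 \alpha_1=\frac{1-\ell}{1-N_0/2}\Big(\tau s-\frac{s-1}{\bar\ell}\Big),\qquad
 \alpha_2=\frac{\tau X\bar b(1-b-2\ell)}{\bar\lambda+N_0}.
\]
The first factor of $\alpha_1$ is $1+O(a)$, and $\re(1/\bar\ell)=A\le2$. Hence $\re\alpha_1=O(\tau)$.

For $\alpha_2$, put $b_1=\bar\lambda/N_0$. Since $\lambda+\bar\lambda=-|\lambda|^2$ and $|\lambda|=k|N_0|$, we have $b+b_1=-\tau k^2\ell$. Therefore $b_1\to-k$ and
\[
 \alpha_2=\frac{\tau X\bar\lambda}{|N_0|^2}-X(2-\tau k^2)\frac{b_1}{1+b_1}.
\]
The first term has real part $-\tau Xk^2/2$, and $b_1/(1+b_1)\to k/(k-1)>0$. So $\re\alpha_2$ has a negative limit, and $\re(-s-X+\alpha_1+\alpha_2)\le-1+O(\tau)$ for small $\omega$.

\emph{(c) Perturbations $E\in\mathbb R^{2\times(n-2)}$ of the upper right block.} The first two coordinates of \eqref{eq:frozen} are unchanged. The others are driven through the filter $\tilde\xi_{t+1}=(1-\tau)\tilde\xi_t-\tau E^\top\zeta_t^0$, so they acquire the sinusoid $-E^\top\zeta^0+o(1)\|E\|$. To first order, the upper right block of \eqref{eq:lyap} is
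\[
 \big(\tau+(1-\tau)N_0\big)V_{12}=\tau\big(sN_0-(s-1)\big)E,
\]
so $V_{12}\to-(s-1)E$. By \eqref{eq:h}, the first-order change in $h$ lies in the upper right block and tends to $-(s_0+s-1+k^2X)E$.

All blocks are Hurwitz when $\tau\le\tau_0(k)$ and $\omega$ is sufficiently small.

\subsection{Derivation of convergence to $\theta^\star$}\label{app:average}
Fix the schedule. The closure of its trajectory is a compact subset of $\mathcal O$. Choose $\epsilon_0>0$ so that its closed $2\epsilon_0$-neighborhood $\mathcal K'$ lies in $\mathcal O$, and let $\mathcal K$ be its closed $\epsilon_0$-neighborhood. Work on the event \eqref{eq:start} with $\epsilon<\epsilon_0$, and let $T_1\le\infty$ be the first time after $T_0$ at which $\theta_t\notin\mathcal K$. Constants below do not depend on $T_0$.

On $\mathcal K'$, the norm $\|I-\tau L^\top\|$ is uniformly below one. While $\theta_t\in\mathcal K'$, equation \eqref{eq:fast} therefore bounds $y_t$ and $G_{t+1}$ by a constant, and $|\theta_{t+1}-\theta_t|\le C/t$.

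Define blocks by $t_0=T_0$ and $t_{j+1}=t_j+\lceil\sqrt{t_j}\rceil$. On a block with $t_j<T_1$, the state $\theta$ moves by $O(t_j^{-1/2})$, and it stays in $\mathcal K'$ if $T_0$ is large. By contraction in \eqref{eq:fast}, freezing the model at $L_{t_j}$ changes each $G_t$ in the block by $O(t_j^{-1/2})$. In the frozen system, the conditional mean of $G_t$ differs from $\bar G(L_{t_j})$ by a geometrically decaying transient and a sinusoid of frequency $2\omega$. Both have bounded partial sums. Hence
\[
 Y_j=\mathbf 1_{\{t_j<T_1\}}\sum_{t_j<t\le t_{j+1}}\big(G_t-\bar G(L_{t-1})\big)
\]
satisfies $|Y_j|\le C\sqrt{t_j}$ and $|\E[Y_j\mid\mathcal F_{t_j}]|\le C$, where $\bar G$ is evaluated in the active mode. The second bound may fail on the boundedly many blocks which contain a change of mode, and there we use the first.

Since $\sum_{l<j}t_l\le t_j^{3/2}$, the Azuma--Hoeffding inequality gives
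\[
 \Pr\Big(\Big|\sum_{l<j}\big(Y_l-\E[Y_l\mid\mathcal F_{t_l}]\big)\Big|>t_j^{4/5}\Big)\le C\exp\big(-t_j^{1/10}/C\big).
\]
The sum of these probabilities tends to zero as $T_0\to\infty$. There are $O(\sqrt T)$ blocks before time $T$, and an incomplete block contributes $O(\sqrt T)$. With probability tending to one, we thus have
\begin{equation}
 \Big|\sum_{T_0<t\le T}\big(G_t-\bar G(L_{t-1})\big)\Big|\le CT^{4/5}\qquad\text{for all finite }T\in[T_0,T_1]. \label{eq:average}
\end{equation}

For real $t\in[T_0,T_1]$, define
\[
 \vartheta(t)=\frac1t\Big(T_0\theta_{T_0}+\int_{T_0}^t\bar G(L_{\lfloor t'\rfloor})\,dt'\Big).
\]
By \eqref{eq:average}, $|\vartheta(t)-\theta_{\lfloor t\rfloor}|\le Ct^{-1/5}$. Also, $t\,d\vartheta/dt=\bar G(L_{\lfloor t\rfloor})-\vartheta$, and $\bar G$ is Lipschitz on $\mathcal K'$. In the time variable $\log(t/T_0)$, the function $\vartheta$ therefore solves \eqref{eq:ode} with an additive perturbation of size at most $Ct^{-1/5}$.

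Choose a quadratic Lyapunov function for the linearization at $\theta^\star$, and a sublevel set, within distance $\epsilon_0/2$ of $\theta^\star$, on which it decays exponentially along \eqref{eq:ode}. The scheduled trajectory is in the interior of this set at some finite time after the last change of mode. For small $\epsilon$ and large $T_0$, Gr\"onwall's inequality keeps $\vartheta$ within $\epsilon_0/2$ of that trajectory until this time, and places it in the sublevel set. The Lyapunov inequality then keeps it there, since the perturbation is at most $CT_0^{-1/5}$. Thus $\theta_t$ cannot leave $\mathcal K$, and $T_1=\infty$. As the perturbation tends to zero, the same inequality gives $\vartheta(t)\to\theta^\star$, and so $\theta_t\to\theta^\star$.

\end{document}
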